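# Joint isotonic estimation in a stereological model with oriented cylinders: from one half to one third

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel circular cylinders in an opaque material are observed through their rectangular profiles in a plane section. The distributions of radius, aspect ratio and volume can be estimated one at a time, and isotonizing each estimate halves its asymptotic variance. We ask what is gained by requiring all estimates to come from one joint distribution of the squared radius $X$ and the height $H$. For the quantities $XH^\alpha$ we define a least squares estimator with this property and no smoothing parameter. When $\alpha$ ranges over an interval, the factor $1/2$ in the integrated risk becomes $1/3$. More generally, if the exponents are weighted by a measure with local dimension $\beta(\alpha)$, the factor is $1/(2+\beta(\alpha))$. We prove a finite sample risk bound, an asymptotically linear representation with normal limits, and a matching local minimax lower bound. The joint density need not be continuous.

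## 1. Introduction

The particles in a material can rarely be measured directly, so their sizes are usually inferred from a polished section. For spheres this is the problem of Wicksell (1925). A sphere has only one size parameter, and an estimate of the radius distribution determines the estimates for area and volume. For other shapes, each measure of size poses its own estimation problem. Bivariate unfolding has a long history in stereology; see, for example, Cruz-Orive (1976).

The asymptotic theory for spheres is well developed. Groeneboom and Jongbloed (1995) showed that the optimal rate is $\sqrt{\ln n/n}$ and that isotonizing the plug-in estimator multiplies its asymptotic variance by $1/2$. Golubev and Levit (1998) constructed efficient kernel estimators for distribution functions of Hölder smoothness $\gamma$, where the factor is $1/(2\gamma)$. Golubev and Enikeeva (2001) obtained sharp results under squared losses. Gili, Jongbloed and van der Vaart (2023) showed that the isotonic estimator adapts to the local behavior of the distribution, and proved a corresponding local minimax bound. For spheres, the factor $1/2$ is thus the benchmark when the density is positive and no further smoothness is imposed.

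McGarrity, Sietsma and Jongbloed (2014) introduced oriented cylinders as a model for bands in steel. They isotonized the estimators for squared radius, aspect ratio, surface area and volume separately, and found the factor $1/2$ in each case. All these quantities are functions of the same pair $(X,H)$, but nothing forces the separate estimates to be compatible with any one population of cylinders. Compatibility is a stronger constraint than monotonicity. To our knowledge, its effect on accuracy has not been studied.

In this paper we impose that constraint on the quantities $XH^\alpha$. We average the isotonic criterion over $\alpha$ with a weight measure $\omega$ and minimize over measures in the $(x,h)$-plane. If $\omega$ has a density, the integrated risk is asymptotically two thirds of that of the separate isotonic estimators. If $\omega$ also has atoms, say at radius and volume, the same estimator retains the factor $1/2$ at the atoms. Neither constant can be improved in the local minimax sense.

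Section 2 recalls the model and Section 3 defines the estimator. Its risk is bounded in Section 4 and its asymptotic distribution is derived in Section 5. Section 6 contains the lower bound, and Section 7 discusses the scope of the results. Two calculus lemmas are proved in the Appendix.

## 2. Cylinder model

Let $f$ be the density of $(X,H)$ on $\mathcal S=(0,\infty)\times[h_0,h_1]$, where $0<h_0<h_1<\infty$ are known. The squared half-widths and heights $(Z_i,H_i)$, $1\le i\le n$, of the observed rectangles are i.i.d. with density
$$
g(z,h)=\frac1{2m_F^+}\int_z^\infty (x-z)^{-1/2}f(x,h)\,dx,\qquad m_F^+=E_f\sqrt X. \tag{1}
$$
We write $P$ for their distribution and $P_n$ for the empirical distribution. Let $\mu$ be the measure with density $\pi f/(2m_F^+)$. Its total mass is $N_0=\pi/(2m_F^+)$, and $\int\sqrt x\,d\mu=\pi/2$.

The quantities of interest are $T_\alpha=XH^\alpha$, with $\alpha$ in a compact interval $A$. Up to increasing transformations, $\alpha=-2,0,1,2$ give the aspect ratio, radius, volume and lateral surface area. For a measure $\nu$ on $\mathcal S$, put
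$$
N_\nu(t,\alpha)=\nu\{(x,h):xh^\alpha>t\},\qquad N=N_\mu .
$$
The distribution function of $T_\alpha$ is $F_\alpha(t)=1-N(t,\alpha)/N_0$. Write $u_+^{-1/2}=u^{-1/2}1_{[u>0]}$. Since $\int_q^x(z-q)^{-1/2}(x-z)^{-1/2}dz=\pi$,
$$
N(t,\alpha)=E_g[W(t,\alpha)],\qquad W(t,\alpha)=(Z-tH^{-\alpha})_+^{-1/2}.
$$

**Assumption 1.** $f(x,h)\le L(1+x)^{-2}$. The class of such densities is denoted by $\mathcal P_L$.

Below, $C$ denotes a finite constant that does not depend on $n$ and may change between occurrences. On $\mathcal P_L$, the mean $m_F^+$ is bounded away from zero and infinity. Hence
$$
g(z,h)\le \frac C{(1+z)^{3/2}},\qquad |g(z,h)-g(z',h)|\le C|z-z'|^{1/2},\qquad N(t,\alpha)\le \frac C{1+t}. \tag{2}
$$

We often use logarithmic coordinates $(y,v)$, in which $\mu(y,v)$ denotes the density of $\mu$. Put $G(y,v)=e^vg(e^y,e^v)$ and $\kappa_0(w)=(e^w-1)_+^{-1/2}$. By (1) and (2), the density of $(Y,V)=(\ln Z,\ln H)$ is
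$$
p(y,v)=e^yG(y,v)=\frac{e^{y/2}}\pi\int_0^\infty\kappa_0(w)\,\mu(y+w,v)\,dw\le Ce^{-|y|/2}. \tag{3}
$$
Finally, define
$$
\delta_n=\sqrt{\frac{\ln n}n},\qquad \tau(t,\alpha)=\int g(th^{-\alpha},h)\,dh .
$$
Note that $\int_0^\infty\tau(t,\alpha)\,dt=E_g[H^\alpha]$.

## 3. Nonparametric estimation

The plug-in estimator of $N$ is $\widetilde N_n=P_nW$. For fixed $\alpha$, the *separate* isotonic estimator minimizes $\int (M^2-2\widetilde N_nM)\,dt$ over nonincreasing functions $M$. In Theorems 2 and 5 of McGarrity, Sietsma and Jongbloed (2014), these two estimators have asymptotic variances $\delta_n^2\tau$ and $\delta_n^2\tau/2$ at points $t>0$.

Let $\omega$ be a probability measure on $A$, and write
$$
\langle M,M'\rangle=\int_A\int_0^\infty M(t,\alpha)M'(t,\alpha)\,dt\,\omega(d\alpha),\qquad \|M\|^2=\langle M,M\rangle .
$$
Let $\mathcal M$ be the set of nonnegative measures $\nu$ on $\mathcal S$ with $\|N_\nu\|<\infty$. The **joint isotonic estimator** is $\widehat N_n=N_{\hat\mu_n}$, where $\hat\mu_n$ minimizes
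$$
\|N_\nu\|^2-2\langle\widetilde N_n,N_\nu\rangle,\qquad \nu\in\mathcal M. \tag{4}
$$
The measure $\omega$ specifies which quantities count in the loss. If it is a point mass, (4) gives the separate estimator. We write $\Delta_n=\widehat N_n-N$ and $\xi_0=\widetilde N_n-N$.

**Lemma 1.** *A minimizer of (4) exists, and $\widehat N_n$ is unique almost everywhere. For all $\nu\in\mathcal M$,*
$$
\nu\{x\ge t\}+N_\nu(t,\alpha)\le Ct^{-1/2}\|N_\nu\|,\qquad \langle\widetilde N_n,N_\nu\rangle\le C\|N_\nu\|. \tag{5}
$$
*Moreover, $\|\widehat N_n\|\le C$ and $\|\Delta_n\|^2\le\langle\xi_0,\Delta_n\rangle$. The constants do not depend on $\omega$ or on the data.*

*Proof.* Choose $c_0>0$ with $c_0\le h^\alpha\le1/c_0$ on $[h_0,h_1]\times A$. For $u<c_0t$ we have $N_\nu(u,\alpha)\ge\nu\{x\ge t\}$, so $\|N_\nu\|^2\ge c_0t\,\nu\{x\ge t\}^2$. Also, $N_\nu(t,\alpha)\le\nu\{x\ge c_0t\}$ and $\int_0^\infty W(t,\alpha)t^{-1/2}dt=\pi H^{\alpha/2}$. This gives (5). Comparison with $\nu=0$ now bounds the norm of a minimizer and of a minimizing sequence.

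By (5), a minimizing sequence has a vaguely convergent subsequence along which no mass escapes to $x=\infty$. For each $\alpha$, the corresponding functions converge at all but countably many $t$. Fatou's lemma for the first term of (4) and dominated convergence for the second show that the limit is a minimizer.

Strict convexity gives uniqueness, and the first order condition is $\langle\widetilde N_n-\widehat N_n,N_\nu-\widehat N_n\rangle\le0$. Taking $\nu=\mu$ proves the last claim. Adding the first order conditions for two samples and using (5) also shows that $\widehat N_n$ is norm-continuous, hence measurable, in the data. ∎

## 4. Risk of the joint isotonic estimator

### 4.1. A finite sample bound

We split the plug-in error into a smooth part and a remainder, and show that no nonnegative measure can fit the remainder. The smoothing is used only in the analysis. For $0<b\le1/2$, let
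$$
W_b(t,\alpha)=\frac1{2b}\int_{-b}^be^uW(te^u,\alpha)\,du,\qquad \xi_b=(P_n-P)W_b .
$$
With $w=\ln(ZH^\alpha/t)$, direct integration gives
$$
W_b(t,\alpha)=t^{-1/2}H^{\alpha/2}\kappa_b(w),\qquad \int_0^t(W-W_b)(u,\alpha)\,du=t^{1/2}H^{\alpha/2}r_b(w), \tag{6}
$$
where
$$
\kappa_b(w)=\frac1{2b}\int_{-b}^be^u(e^w-e^u)_+^{-1/2}du,\qquad
r_b(w)=\frac1b\int_{-b}^b\big[(e^w-e^u)_+^{1/2}-(e^w-1)_+^{1/2}\big]du .
$$
The first identity in (6) also holds for $W$, with kernel $\kappa_0$.

**Lemma 2.** *The following hold uniformly in $0<b\le1/2$.*

*(i) $0\le\kappa_b\le Cb^{-1/2}$ and $\int\kappa_b^2=\ln(1/b)+O(1)$. The $L^2(\mathbb R)$ distance between $\kappa_b$ and $w^{-1/2}1_{(b,1)}(w)$ is bounded.*

*(ii) $|r_b(w)|\le Cb^{1/2}(1+|w|/b)^{-3/2}e^{-|w|/4}$ and $|r_b(w)-r_b(w')|\le C|w-w'|^{1/2}$.*

The proof is in the Appendix. By (2), (6) and part (i),
$$
nE\int_0^\infty\xi_b(t,\alpha)^2dt=E_g[H^\alpha]\ln(1/b)+O(1). \tag{7}
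$$

The next lemma is where the joint constraint enters. It uses the fact that two cylinders of different heights have nearly equal values of $T_\alpha$ only for a short interval of exponents. This is the transversality argument of Kaufman (1968).

**Lemma 3.** *Let Assumption 1 hold, let $n$ be large and let $n^{-1}\le b\le n^{-1/3}$. Suppose that the Borel set $B\subset A$ satisfies*
$$
\omega(B\cap I)\le\rho:=\frac{c}{nb^2(\ln n)^4}\quad\text{for every interval $I$ of length $b$.}
$$
*Then there is a random variable $\Gamma_n$ with $E\Gamma_n\le C/n$ such that*
$$
|\langle1_B(\xi_0-\xi_b),N_\nu\rangle|\le\Gamma_n\|N_\nu\|\quad\text{for all }\nu\in\mathcal M .
$$
*The constant depends only on $c,L,h_0,h_1$ and $A$.*

*Proof.* Define
$$
R_{y,v}(Y,V)=\int_Be^{\alpha(v+V)/2}\,r_b\big(Y-y+\alpha(V-v)\big)\,\omega(d\alpha).
$$
By (6) and Fubini's theorem, which applies because of (5),
$$
\langle1_B(\xi_0-\xi_b),N_\nu\rangle=\int\sqrt x\;(P_n-P)R_{\ln x,\ln h}\;d\nu(x,h).
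$$
For $j\in\mathbb Z$, let $S_j$ be the supremum of $|(P_n-P)R_{y,v}|$ over $j\le y\le j+1$ and $\ln h_0\le v\le\ln h_1$. By (5), the integral of $\sqrt x$ with respect to $\nu$ over $\{j\le\ln x<j+1\}$ is at most $C\|N_\nu\|$. We may therefore take $\Gamma_n=C\sum_jS_j$.

Put $d=|V-v|$, which is bounded. For $d>0$ and each integer $k$, the exponents with $Y-y+\alpha(V-v)\in[kb,(k+1)b)$ form an interval of length $b/d$. Its intersection with $B$ has $\omega$-measure at most $C\min(1,\rho/d)$. Summing the bound of Lemma 2(ii) over $k$, or integrating it over $Y$, gives
$$
|R_{y,v}|\le Cb^{1/2}e^{-|Y-y|/4}\min(1,\rho/d),\qquad \int|R_{y,v}|\,dY\le Cb^{3/2}. \tag{8}
$$
Since $p$ is bounded,
$$
PR_{y,v}^2\le Cb^2\int_{\ln h_0}^{\ln h_1}\min\Big(1,\frac\rho{|V-v|}\Big)dV\le Cb^2\rho\ln n\le\frac C{n(\ln n)^3}.
$$

By the Hölder bound in Lemma 2(ii), $S_j$ is within $Cn^{-2}$ of a maximum over a grid of $Cn^8$ points. Bernstein's inequality and a union bound yield
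$$
ES_j\le C\Big(\sqrt{\frac{\ln n}{n}\cdot\frac1{n(\ln n)^3}}+\frac{b^{1/2}\ln n}n+\frac1{n^2}\Big)\le\frac C{n\ln n}.
$$
On the other hand, (3) and (8) give $ES_j\le Ce^{-|j|/4}E[e^{|Y|/4}]\le Ce^{-|j|/4}$. Use the first bound for $|j|\le4\ln n$ and the second for the remaining $j$. ∎

Suppose that $A$ is partitioned into a fixed finite number of sets $B_j$, and that each pair $(B_j,b_j)$ satisfies the conditions of Lemma 3. Put $\xi^*=\sum_j1_{B_j}\xi_{b_j}$. Applying the lemma to $\hat\mu_n$ and to $\mu$ gives
$$
E|\langle\xi_0-\xi^*,\Delta_n\rangle|\le C/n. \tag{9}
$$
By Lemma 1, $\|\Delta_n\|^2\le\frac12\|\xi^*\|^2+\frac12\|\Delta_n\|^2+\langle\xi_0-\xi^*,\Delta_n\rangle$. Hence
$$
E\|\Delta_n\|^2\le E\|\xi^*\|^2+C/n. \tag{10}
$$

**Theorem 1.** *Let $0\le a\le1/3$. Suppose that $\omega$, which may depend on $n$, satisfies $\omega(I)\le c(|I|+n^{-a})$ for every interval $I$. Then, for all $f\in\mathcal P_L$ and $n\ge3$,*
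$$
E\|\widehat N_n-N\|^2\le\frac{1-a}2\,\frac{\ln n}n\int_AE_g[H^\alpha]\,\omega(d\alpha)+C\,\frac{\ln\ln n}n,
$$
*where $C$ depends only on $c,L,h_0,h_1$ and $A$.*

*Proof.* The risk is bounded, so we may assume that $n$ is large. Take $b=n^{-(1-a)/2}(\ln n)^{-2}$. Then $b\le n^{-a}$, so $nb^2\omega(I)\le2c(\ln n)^{-4}$ when $|I|=b$. Apply (10) with the single set $A$, and then (7). ∎

The factor is therefore at most $1/2$ for every $\omega$. It is at most $1/3$ if $\omega$ has a bounded density, or if it is uniform on at least $n^{1/3}$ equally spaced exponents spanning a fixed interval.

### 4.2. General weights

From now on $\omega$ is fixed.

**Assumption 2.** For $\omega$-almost every $\alpha$, the local dimension
$$
\beta(\alpha)=\lim_{r\downarrow0}\frac{\ln\omega([\alpha-r,\alpha+r])}{\ln r}
$$
exists and belongs to $[0,1]$.

This holds for every mixture of a discrete and an absolutely continuous measure, with $\beta=0$ at the atoms and $\beta=1$ almost everywhere else. Define
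$$
\sigma^2(f)=\int_A\frac{E_g[H^\alpha]}{2+\beta(\alpha)}\,\omega(d\alpha)=\int_A\int_0^\infty\frac{\tau(t,\alpha)}{2+\beta(\alpha)}\,dt\,\omega(d\alpha).
$$

The remaining proofs use the following partition. Fix $0<\varepsilon<1/4$. Constants $C$ may now depend on $\varepsilon$, but the constants implicit in $O(\varepsilon)$ do not. By Egorov's theorem along $r=2^{-k}$, the convergence in Assumption 2 is uniform outside a Borel set $B_0$ with $\omega(B_0)<\varepsilon$. For $j\ge1$, put
$$
B_j=\{\alpha\notin B_0:(j-1)\varepsilon\le\beta(\alpha)<j\varepsilon\},\qquad\gamma_j=(j-2)_+\varepsilon,\qquad\gamma_j'=(j+1)\varepsilon .
$$
Discard the empty sets and put $\gamma_0=0$. For $j\ge1$, $\alpha\in B_j$ and $0<r\le1$,
$$
C^{-1}r^{\gamma_j'}\le\omega([\alpha-r,\alpha+r])\le Cr^{\gamma_j}.
$$
The upper bound, and the lower bound applied to a maximal $r$-separated subset, give
$$
\omega(B_j\cap I)\le C|I|^{\gamma_j}\quad(j\ge0),\qquad B_j\text{ has an $r$-net of size at most }Cr^{-\gamma_j'}\quad(j\ge1). \tag{11}
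$$
We associate two bandwidths with these bounds:
$$
b_j=n^{-1/(2+\gamma_j)}(\ln n)^{-2},\qquad b_j'=n^{-(1-\varepsilon)/(2+\gamma_j')}.
$$

**Theorem 2.** *Under Assumption 2,*
$$
\limsup_{n\to\infty}\sup_{f\in\mathcal P_L}\Big\{\delta_n^{-2}E\|\widehat N_n-N\|^2-\sigma^2(f)\Big\}\le0 .
$$

*Proof.* By (11), each pair $(B_j,b_j)$ satisfies the conditions of Lemma 3. By (7), uniformly on $\mathcal P_L$,
$$
\delta_n^{-2}E\|\xi^*\|^2=\sigma^2(f)+O(\varepsilon)+o(1). \tag{12}
$$
Apply (10) and let $\varepsilon\downarrow0$. ∎

## 5. Asymptotic distributions of the joint isotonic estimators

### 5.1. The estimator of $N$

As for the separate estimator, an exact limit requires a positivity condition.

**Assumption 3.** There is an open set $D\subset(0,\infty)\times(h_0,h_1)$ with $P(D)=1$ such that $f$ is bounded away from zero on compact subsets of $D$.

We identify $D$ with its image in logarithmic coordinates. Weak convergence *in measure* of variables indexed by $(t,\alpha)$ means the following: the bounded Lipschitz distance between their law and the limit law tends to zero in $dt\,\omega(d\alpha)$-measure on every set $[t_0,t_1]\times A$ with $0<t_0<t_1<\infty$.

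**Theorem 3.** *Let Assumptions 1–3 hold. Let $\xi^\circ(t,\alpha)$ denote $\xi_b(t,\alpha)$ with $b=n^{-1/(2+\beta(\alpha))}$. Then*
$$
E\|\widehat N_n-N-\xi^\circ\|^2=o(\delta_n^2). \tag{13}
$$
*Consequently, $\delta_n^{-2}E\|\widehat N_n-N\|^2\to\sigma^2(f)$ and, in measure,*
$$
\sqrt{\frac n{\ln n}}\big(\widehat N_n(t,\alpha)-N(t,\alpha)\big)\leadsto\mathcal N\Big(0,\frac{\tau(t,\alpha)}{2+\beta(\alpha)}\Big).
$$

*Proof.* Put $J(\Delta)=\|\Delta\|^2-2\langle\xi_0,\Delta\rangle$. This is the change in (4) when $N$ is replaced by $N+\Delta$. We construct a nonnegative measure that fits the smooth part of the noise, and so obtain an upper bound for $J(\Delta_n)$. Below, $\mathcal F$ is the Fourier transform with kernel $e^{-i\lambda w}$.

*Step 1: construction.* Choose a compact $K\subset D$ with $P(K)>1-\varepsilon$. Choose $r>0$ so small that the closed $2r$-neighborhood of $K$ lies in $D$, and that $e^{2r(1+|\alpha|)}\le1+\varepsilon$ for all $\alpha\in A$.

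Let $\zeta$ be a smooth even function on $\mathbb R^2$, supported in the disc of radius $r$, with $\zeta(0)=1$ and $\mathcal F\zeta\ge0$. A normalized self-convolution has these properties. Let $\Omega_n$ be the $(\ln n)$-neighborhood of
$$
\Omega_n^0=\bigcup_{j\ge1}\{(\lambda,\alpha\lambda):\alpha\in B_j,\ |\lambda|\le1/b_j'\},
$$
and put $m=(2\pi)^{-2}\mathcal F\zeta*1_{\Omega_n}$. Since $(2\pi)^{-2}\mathcal F\zeta$ is a probability density, $0\le m\le1$ and $m\to1$ uniformly on $\Omega_n^0$. The function $\phi=\mathcal F^{-1}m=\zeta\,\mathcal F^{-1}1_{\Omega_n}$ is real, smooth and supported in the disc of radius $r$.

By (11), the $j$th part of $\Omega_n$ is covered by $C(b_j')^{-\gamma_j'}$ rectangles centered at the origin, with sides $C/b_j'$ and $C\ln n$. As $\mathcal F\zeta$ decays rapidly,
$$
\iint(1+|\lambda|)\,m(\lambda,\lambda')\,d\lambda\,d\lambda'\le C\ln n\sum_{j\ge1}(b_j')^{-2-\gamma_j'}\le Cn^{1-\varepsilon}\ln n. \tag{14}
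$$

Let $k(w)=w^{-1/2}1_{(0,r)}(w)$. By the Fresnel integral, $|\lambda||\mathcal Fk(\lambda)|^2$ is bounded and tends to $\pi$ as $|\lambda|\to\infty$. Define
$$
\Phi(y,v)=\int\phi(y-w,v)k(w)\,dw,\qquad k_\alpha(w)=\int\Phi(w-\alpha v,v)\,dv .
$$
Then $\mathcal Fk_\alpha(\lambda)=m(\lambda,\alpha\lambda)\mathcal Fk(\lambda)$. Let $\nu^*$ be the signed measure with density
$$
\nu^*(y,v)=(P_n-P)\big[1_K(Y,V)\,e^{-Y/2}\,(\partial_1\Phi)(Y-y,V-v)\big].
$$
Integration over $\{y+\alpha v>\ln t\}$ shows that
$$
N_{\nu^*}=(P_n-P)W^*,\qquad W^*(t,\alpha)=1_K(Y,V)\,e^{-Y/2}\,k_\alpha(Y+\alpha V-\ln t).
$$

*Step 2: nonnegativity.* We have $|\mathcal F(\partial_1\Phi)|\le C|\lambda|^{1/2}m$. By (14), Plancherel's theorem and Fourier inversion, both $\iint(\partial_1\Phi)^2$ and $\sup|\partial_1\Phi|$ are at most $Cn^{1-\varepsilon}\ln n$. In the same way, $\partial_1\Phi$ has Lipschitz constant at most $Cn^2$. Bernstein's inequality on a grid of polynomial size gives, for each fixed $c>0$,
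$$
\Pr\big(\sup|\nu^*(y,v)|>c\big)\le n^C\exp\{-n^\varepsilon/(C\ln n)\}.
$$
The support of $\nu^*$ lies in a fixed compact subset of $D$, on which $\mu(y,v)$ is bounded away from zero. Thus $\mu+\nu^*\in\mathcal M$, and hence $J(\Delta_n)\le J(N_{\nu^*})$, except on an event whose probability decreases faster than every power of $n$. On that event we still have $J(\Delta_n)\le J(0)=0$, while $|J(N_{\nu^*})|\le n^C$ by (5) applied to $|\nu^*|$. Therefore
$$
EJ(\Delta_n)\le EJ(N_{\nu^*})+o(1/n). \tag{15}
$$

*Step 3: the value of the criterion.* Independence of the observations gives
$$
nEJ(N_{\nu^*})=P\big[\|W^*\|^2-2\langle W^*,W\rangle\big]-\|PW^*\|^2+2\langle PW^*,N\rangle .
$$
The last two terms together are at most $\|N\|^2$. Substituting $w=Y+\alpha V-\ln t$ in the first term, we obtain
$$
nEJ(N_{\nu^*})\le\int_AE_g[1_KH^\alpha]\,Q_\alpha\,\omega(d\alpha)+C,
$$
where
$$
Q_\alpha=\int\big(e^{-w}k_\alpha(w)^2-2e^{-w/2}\kappa_0(w)k_\alpha(w)\big)\,dw .
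$$
Since $0\le m\le1$, Parseval's identity gives
$$
M_\alpha:=\int k_\alpha k=\frac1{2\pi}\int m(\lambda,\alpha\lambda)|\mathcal Fk(\lambda)|^2d\lambda\ge\int k_\alpha^2 .
$$
The function $e^{-w/2}\kappa_0(w)-k(w)$ is square integrable, and $e^{-w}\le1+\varepsilon$ on the support of $k_\alpha$. Hence
$$
Q_\alpha\le(1+\varepsilon)M_\alpha-2M_\alpha+C\sqrt{M_\alpha}\le-(1-2\varepsilon)M_\alpha+C .
$$
On $B_0$ we use $M_\alpha\ge0$. Uniformly on $B_j$, $j\ge1$, we have $M_\alpha\ge(1-o(1))\ln(1/b_j')$. With (15), this gives
$$
\delta_n^{-2}EJ(\Delta_n)\le-\sigma^2(f)+O(\varepsilon)+o(1). \tag{16}
$$

*Step 4: conclusion.* Insert (9), (12) and (16) into the identity
$$
\|\Delta_n-\xi^*\|^2=J(\Delta_n)+\|\xi^*\|^2+2\langle\xi_0-\xi^*,\Delta_n\rangle .
$$
It follows that $\delta_n^{-2}E\|\Delta_n-\xi^*\|^2\le O(\varepsilon)+o(1)$. Lemma 2(i) gives $\int(\kappa_b-\kappa_{b'})^2\le2|\ln(b/b')|+C$, so the same bound holds for $\delta_n^{-2}E\|\xi^*-\xi^\circ\|^2$. Letting $\varepsilon\downarrow0$ proves (13). The limit of the risk then follows from (7).

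For fixed $(t,\alpha)$ and $b=n^{-1/(2+\beta(\alpha))}$, the variable $W_b(t,\alpha)$ is $O(n^{1/4})$ and has bounded mean. The function $w\mapsto e^w\tau(te^w,\alpha)$ is bounded and continuous by (2). Lemma 2(i) therefore gives
$$
PW_b(t,\alpha)^2=\int\kappa_b(w)^2e^w\tau(te^w,\alpha)\,dw=(\tau(t,\alpha)+o(1))\ln(1/b).
$$
By Lindeberg's theorem, $\delta_n^{-1}\xi^\circ(t,\alpha)$ has the stated normal limit. Relation (13) transfers this limit, in measure, to $\delta_n^{-1}\Delta_n$. ∎

For a point mass, Theorem 3 shows that the separate estimator has risk asymptotic to $\frac12\delta_n^2E_g[H^\alpha]$. Theorem 1 with $a=0$ allows this limit to be integrated over $\alpha$. Thus, under Assumptions 1 and 3, **the ratio of the joint to the separate integrated risk tends to $2/3$ for every absolutely continuous $\omega$.**

### 5.2. The estimator of the distribution functions

The norm in (4) does not control total mass, so we estimate $N_0$ by
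$$
\widehat N_{0,n}=\sqrt n\int_0^{1/\sqrt n}\widetilde N_n(t,0)\,dt .
$$
From $\hat\mu_n$, retain mass $\widehat N_{0,n}$ at the largest values of $x$, placing any deficit at $(0,h_0)$. Division by $\widehat N_{0,n}$ gives one probability distribution for $(X,H)$. Let $\widehat F_{n,\alpha}$ be the distribution function of $T_\alpha$ under it, and let $g_Z$ be the density of $Z$.

**Corollary 1.** *Under Assumptions 1–3, in measure,*
$$
\sqrt{\frac n{\ln n}}\big(\widehat F_{n,\alpha}(t)-F_\alpha(t)\big)\leadsto\mathcal N\Big(0,\ \frac{\tau(t,\alpha)}{(2+\beta(\alpha))N_0^2}+\frac{N(t,\alpha)^2g_Z(0)}{2N_0^4}\Big).
$$

*Proof.* With $b=n^{-1/2}$, the summands of $\widehat N_{0,n}$ are $2b^{-1}(Z^{1/2}-(Z-b)_+^{1/2})$. They are at most $2b^{-1/2}$, and equal $Z^{-1/2}(1+O(b/Z))$ for $Z\ge2b$. Their variance is therefore $(g_Z(0)/2+o(1))\ln n$. The bias is at most $\mu\{x\le b\}=O(b)$ in absolute value.

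Their covariance with the summands of $\xi^\circ(t,\alpha)$ is bounded, because the latter vanish for $Z$ near zero. By Lindeberg's theorem, $\delta_n^{-1}(\widehat N_{0,n}-N_0)$ and $\delta_n^{-1}\xi^\circ(t,\alpha)$ converge jointly to independent normal variables. The delta method and (13) give the result for $1-\widehat N_n/\widehat N_{0,n}$.

This function equals $\widehat F_{n,\alpha}(t)$ for all $t\ge t_0$ whenever $\hat\mu_n\{x\ge c_0t_0\}\le\widehat N_{0,n}$. The left side is at most the average of $\widehat N_n$ over $(0,c_0^2t_0)\times A$, which converges in probability to the average of $N$. Since $g_Z>0$ near zero, Assumption 3 implies $\mu\{x<u\}>0$ for every $u>0$. The average of $N$ is therefore smaller than $N_0$, and the required inequality holds with probability tending to one. ∎

## 6. Local minimax lower bound

Logarithmic perturbations are familiar from lower bounds for spheres [Groeneboom and Jongbloed (1995), Golubev and Levit (1998)]. We place such a perturbation along each curve $xh^\alpha=t$ in a fine net and give the perturbations independent amplitudes. Their profile is provided by the following lemma, proved in the Appendix.

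**Lemma 4.** *Fix $r>0$. For $0<b<r/2$ there is a smooth function $\ell_b$, supported in $[-r,r]$, with the following properties as $b\downarrow0$.*

*(i) $\int e^{u/2}\ell_b(u)\,du=0$, and $\ell_b=\ln(1/b)+O(1)$ uniformly on $[-b/2,b/2]$.*

*(ii) $|\ell_b'(u)|\le C/(b+|u|)$ and $|\ell_b''|\le C/b^2$.*

*(iii) The function $\ell_b^*(u)=-\pi^{-1}\int_0^\infty\kappa_0(w)\ell_b'(u+w)\,dw$ vanishes for $u>r$, and*
$$
\int(\ell_b^*)^2\le(1+o(1))\ln(1/b),\qquad\int_{-\infty}^{-2r}(\ell_b^*)^2\le C .
$$

We use the van Trees inequality in the following form [Gill and Levit (1995)]. Let $p_\vartheta=p_0+\vartheta\dot p$, $|\vartheta|\le1$, be densities with Fisher information at most $\mathcal I$. Let $\vartheta$ have prior density $\cos^2(\pi\vartheta/2)$. From $n$ observations, the Bayes mean squared error for an affine function of $\vartheta$ with slope $s$ is at least $s^2/(n\mathcal I+\pi^2)$.

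**Theorem 4.** *Let Assumptions 1–3 hold. For $0<\eta<1$, let $\mathcal U_\eta$ be the set of densities $\bar f$ with $|\bar f-f|\le\eta f$, and let $\bar N$ correspond to $\bar f$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\check N_n}\ \sup_{\bar f\in\mathcal U_\eta}\delta_n^{-2}E_{\bar f}\|\check N_n-\bar N\|^2\ge\sigma^2(f),
$$
*where the infimum is over all estimators. The joint isotonic estimator attains this bound:*
$$
\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\bar f\in\mathcal U_\eta}\delta_n^{-2}E_{\bar f}\|\widehat N_n-\bar N\|^2=\sigma^2(f).
$$

*Proof.* We have $\mathcal U_\eta\subset\mathcal P_{2L}$ and, by (1), $\sigma^2(\bar f)\le\sigma^2(f)(1+\eta)/(1-\eta)$. The second assertion therefore follows from the first and Theorem 2.

*Step 1: perturbations.* The function $G$ is locally bounded above and away from zero on $D$, and $\iint_De^yG=1$. By truncation and mollification, there is a smooth $\chi\ge0$ with compact support $K\subset D$ such that
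$$
\iint_D\frac{(\chi-G)^2}G\,e^y\,dy\,dv\le\varepsilon. \tag{17}
$$
Choose $r$ so that the closed $2r$-neighborhood of $K$ lies in $D$. By (2), we may also require that, for $(y,v)\in K$,
$$
G(y',v)\ge\frac{G(y,v)}{1+\varepsilon}\quad\text{if }|y'-y|\le2r,\qquad G(y',v)\ge C^{-1}\quad\text{if }y'\le y+r. \tag{18}
$$
The second inequality follows by restricting the integral in (1) to $y+r\le\ln x\le y+2r$.

Fix $c_1>0$ with $c_1(1+|v|)\le1/2$ on $[\ln h_0,\ln h_1]$. For each $j\ge1$, take a $c_1b_j'$-net of $B_j$ as in (11). Take also a grid of mesh $c_1b_j'$ in a fixed compact interval containing all values $y+\alpha v$ with $(y,v)\in K$ and $\alpha\in A$. Enumerate the resulting pairs, over all $j$, as $(s_i,\alpha_i)$, and write $b(i)=b_j'$ for the associated bandwidth. Define
$$
u_i(y,v)=-\chi(s_i-\alpha_iv,v)\,\ell_{b(i)}'(y+\alpha_iv-s_i),\qquad \mu_\theta=\mu+n^{-1/2}\sum_i\theta_iu_i .
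$$
Integration by parts and Lemma 4(i) give $\iint u_i=\iint e^{y/2}u_i=0$. Thus $\mu_\theta$ has mass $N_0$ and satisfies $\int\sqrt x\,d\mu_\theta=\pi/2$. Whenever it is nonnegative, it is the measure associated with the cylinder distribution $\mu_\theta/N_0$.

*Step 2: the prior.* Let the $\theta_i$ be independent with density $\cos^2(\pi\vartheta/2)$ on $[-1,1]$. By Lemma 4(ii) and (11),
$$
\sup_{y,v}\sum_iu_i(y,v)^2\le C\sum_{j\ge1}(b_j')^{-2-\gamma_j'}\le Cn^{1-\varepsilon}.
$$
The perturbations are supported in a fixed compact subset of $D$, and their sum has Lipschitz constant at most $n^C$. Hoeffding's inequality on a grid shows that $\sup|\mu_\theta-\mu|\le n^{-\varepsilon/4}$ with prior probability tending to one.

Let $\Theta_n=\{\theta:\sup|\mu_\theta-\mu|\le2n^{-\varepsilon/4}\}$. For large $n$, every $\theta\in\Theta_n$ defines a member of $\mathcal U_\eta$. Its observation density satisfies $p_\theta=(1+o(1))p$ uniformly, by (3).

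Changing one coordinate of $\theta$ changes $\mu_\theta$ by at most $Cn^{-\varepsilon/2}$. Hence, with probability tending to one uniformly in $i$, the coordinates other than $\theta_i$ are such that $\theta\in\Theta_n$ for *every* $\theta_i\in[-1,1]$. Call such values of the other coordinates admissible.

*Step 3: one coordinate at a time.* Define
$$
\Lambda(s,\alpha)=\int\chi(s-\alpha v,v)\,dv,\qquad\Xi(s,\alpha)=\int\frac{\chi^2}G(s-\alpha v,v)\,dv,
$$
where $\chi^2/G$ is zero off $K$. Both functions are continuous, by (2). Fix $t=e^s$ and $\alpha\in B_j$, $j\ge1$, with $\Lambda(s,\alpha)>0$. Choose $i$ in the $j$th net with $|s-s_i|\le c_1b_j'$ and $|\alpha-\alpha_i|\le c_1b_j'$.

The slope of $N_{\mu_\theta}(t,\alpha)$ in $\theta_i$ is $n^{-1/2}$ times
$$
\int\chi(s_i-\alpha_iv,v)\,\ell_{b_j'}\big(s-s_i-(\alpha-\alpha_i)v\big)\,dv=(\Lambda(s,\alpha)+o(1))\ln(1/b_j').
$$
By (3), the derivative of $p_\theta$ in $\theta_i$ is
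$$
n^{-1/2}e^{y/2}\chi(s_i-\alpha_iv,v)\,\ell^*_{b_j'}(y+\alpha_iv-s_i).
$$
By (18) and Lemma 4(iii), the Fisher information for $\theta_i$ in the whole sample is, uniformly on $\Theta_n$, at most
$$
\big((1+\varepsilon)\,\Xi(s,\alpha)+o(1)\big)\ln(1/b_j').
$$

For any sequence of estimators, let $\mathcal R_n(t,\alpha)$ be the integral over $\Theta_n$, with respect to the prior, of the mean squared error at $(t,\alpha)$. Condition on admissible values of the other coordinates and apply the van Trees inequality. This gives
$$
\liminf_n\delta_n^{-2}\mathcal R_n(t,\alpha)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{\Lambda^2/\Xi}{2+\gamma_j'}\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{2\Lambda-\Xi}{2+\gamma_j'}.
$$
The final bound is trivial when $\Lambda=0$. By (17),
$$
\int(2\Lambda-\Xi)(s,\alpha)\,e^s\,ds=\iint\Big(2\chi-\frac{\chi^2}G\Big)e^{y+\alpha v}\,dy\,dv\ge E_g[H^\alpha]-\varepsilon/c_0 .
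$$
The maximal risk over $\mathcal U_\eta$ is at least $\iint\mathcal R_n\,dt\,d\omega$. Fatou's lemma bounds its normalized lower limit from below by $\sigma^2(f)-O(\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

All the alternatives have the same $N_0$, so the lower bound holds even when this normalizing constant is known.

## 7. Discussion

Consider a weight measure that mixes the uniform distribution on $[-2,2]$ with atoms at the aspect ratio, radius, volume and lateral area. One fitted population of cylinders then has the optimal factor $1/2$ for each of these four quantities, and the optimal factor $1/3$ across the remaining exponents. The gain concerns the family as a whole. Theorem 4 with a point mass shows that no method achieves a factor below $1/2$, locally uniformly in $f$, for a single exponent chosen in advance.

There is an informal explanation of the constant. Projections of a square integrable planar density gain $\beta/2$ derivatives on average over a $\beta$-dimensional set of directions; see Mattila (2015). Inserting the smoothness $\gamma=1+\beta/2$ into the factor $1/(2\gamma)$ for spheres gives $1/(2+\beta)$. Separate isotonization does not exploit this regularity, whereas the joint constraint does so without a bandwidth. The regularizing effect of nonnegativity is also known in regression [Slawski and Hein (2013)].

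The results have several limits. The normal approximations hold in measure, not at each prescribed $(t,\alpha)$. The efficiency statement concerns $N$, and so does not cover the normalization term in Corollary 1. Heights are assumed bounded away from zero and infinity. The fitted distribution also yields estimates for the height and the total surface area, but these quantities lie outside the family $XH^\alpha$ and are not covered by the theorems. Finally, the relative remainder in Theorem 1 is of order $\ln\ln n/\ln n$, so the size of the gain in small samples remains to be assessed numerically.

## Appendix: Properties of the kernels

*Proof of Lemma 2.* Both $\kappa_b$ and $r_b$ vanish for $w\le-b$. Integration gives
$$
\kappa_b(w)=b^{-1}\big[(e^w-e^{-b})_+^{1/2}-(e^w-e^b)_+^{1/2}\big]\le Cb^{-1/2}.
$$
The defining integral shows that $\kappa_b(w)=w^{-1/2}(1+O(w+b/w))$ for $2b\le w\le1$, and that $\kappa_b(w)\le Ce^{-w/2}$ for $w\ge1$. These estimates imply (i).

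For $|w|\le2b$, clearly $|r_b(w)|\le Cb^{1/2}$. For $w\ge2b$ and $|u|\le b$, we have $e^w-e^u\ge C^{-1}e^w\min(w,1)$. The second derivative in $u$ of $(e^w-e^u)^{1/2}$ is therefore at most $Cw^{-3/2}e^{-w/4}$ in absolute value. The linear Taylor term integrates to zero, so $|r_b(w)|\le Cb^2w^{-3/2}e^{-w/4}$.

Finally, the integrand defining $r_b$ is uniformly Hölder of order $1/2$ on $w\le3$. On $w\ge2$, it and its derivative in $w$ are uniformly bounded. This proves (ii). ∎

*Proof of Lemma 4.* Let $\psi\ge0$ be smooth and even, supported in $[-1,1]$, and equal to one on $[-1/2,1/2]$. Put
$$
\ell_b^0(u)=\int_b^r\psi(u/s)\,\frac{ds}s,\qquad \ell_b(u)=\ell_b^0(u)-c_b\,\psi(u/r),
$$
where $c_b$ is chosen to make $\int e^{u/2}\ell_b(u)\,du=0$. Since $\int\ell_b^0\le2r$, the constants $c_b$ are bounded. This gives (i), and differentiation under the integral gives (ii).

For $u\le-2r$, integration by parts yields
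$$
|\ell_b^*(u)|\le\sup_{w\ge-u-r}|\kappa_0'(w)|\int|\ell_b|\le Ce^{u/2},
$$
which proves the tail bound in (iii). Next, $\mathcal F\kappa_0(\lambda)$ is the beta integral $\mathrm B(\frac12+i\lambda,\frac12)$, so
$$
|\mathcal F\kappa_0(\lambda)|^2=\frac{\pi\tanh(\pi\lambda)}\lambda\le\frac\pi{|\lambda|}.
$$
Plancherel's theorem gives $\int(\ell_b^*)^2\le(2\pi^2)^{-1}\int|\lambda||\mathcal F\ell_b(\lambda)|^2d\lambda$.

Let $\Psi(x)=\int_0^x\mathcal F\psi$. Then $\Psi(x)=O(x)$ at zero, $\Psi(x)=\pi+O(1/x)$ at infinity, and $\lambda\,\mathcal F\ell_b^0(\lambda)=\Psi(\lambda r)-\Psi(\lambda b)$. Splitting the integral at $1/r$ and $1/b$, we find
$$
\frac1{2\pi^2}\int|\lambda||\mathcal F\ell_b^0|^2d\lambda=\frac1{\pi^2}\int_0^\infty\big(\Psi(\lambda r)-\Psi(\lambda b)\big)^2\frac{d\lambda}\lambda=\ln(1/b)+O(1).
$$
The correction $c_b\psi(\cdot/r)$ is bounded in the same weighted norm, and the triangle inequality completes the proof. ∎
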